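# Abstraction-Independent Termination for Parametric Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter synthesis for parametric timed reachability games relies on state-space abstractions, for which Dahlsen-Jensen, Petrucci and van de Pol state correctness in the limit. An abstraction can, however, turn a terminating run into a diverging one. We give a semi-algorithm that converges to the winning parameter set from both sides and whose termination does not depend on the abstraction. It terminates whenever the earlier algorithm terminates on some successor-closed abstraction, and also on games where every such abstraction diverges. It repairs the earlier theorem too, which fails for some abstractions satisfying its hypothesis.

For two clocks and one parameter we go beyond polyhedra. Suppose that the two players never have transitions enabled together throughout a time interval. Then the winning set is computable, as a finite automaton over continued fractions, on every compact rational interval that avoids an explicit finite set of values. If such overlaps are allowed, or the exceptional values are admitted, emptiness becomes undecidable.

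## 1 Introduction

Abstractions make parameter synthesis faster, but little is known about their effect on whether it finishes. Timed automata [1] model real-time systems, and Parametric Timed Automata (PTA) [2] leave some of their constants unspecified. Parametric Timed Games (PTG) [20] add an adversarial environment. The task is to compute the set $\Omega$ of rational parameter valuations for which the controller can force a visit to a target location.

The on-the-fly algorithm of [8,10,20], which we call OTF, propagates winning states backwards through a graph of zones. The main theorem of Dahlsen-Jensen, Petrucci and van de Pol [11, Thm. 1] states that OTF still converges to $\Omega$ when zones are replaced by larger ones. This leaves three problems:

- A diverging run never establishes that a valuation is losing.
- An abstraction can destroy termination, and the user cannot tell in advance which one to choose.
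- The set $\Omega$ need not be a finite union of polyhedra.

**Contributions.** We address these problems as follows.

1. For *all* PTG and all polyhedral abstractions, we obtain convergence from both sides and an exact termination criterion that depends only on the game (Thm. 1). The criterion holds whenever OTF terminates on some zone graph closed under successors, and in strictly more cases. We also show that [11, Thm. 1] is false as stated (Ex. 1) and repair it under the same coverage hypothesis.
2. For *race-free* PTG with two clocks and one parameter, we compute $\Omega$ exactly on every compact rational interval that contains none of finitely many *resonances* (Thm. 2). This covers games in which winning and losing values are both dense.
3. With two clocks and one parameter, emptiness is undecidable near a resonance even without races. With races, it is undecidable on every non-degenerate subinterval of $(0,1)$ (Thm. 3). It follows that no algorithm can make do with just one half of our termination criterion (Cor. 1).

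These are computability results. We make no claim about practical running time.

**Related work.** The framework of [11] covers inclusion, merging, hulls and the location-based abstraction of [17]. OTF can diverge even on a finite zone graph, and [10] adds pruning and propagation of losing states as heuristics. Decidable cases are known for bounded integer parameters and for L/U games [20]. PTA emptiness is undecidable with three clocks and one rational parameter [21], and with two clocks and two integer parameters [23]. It is decidable in discrete time with two parametric clocks and one integer parameter [7,13]. From that work we borrow the use of the clock difference as a register.

Section 3 combines known ideas: solving games on finite partitions [12,15], bounding the coefficients of predicates to obtain completeness [19], and proving progress by well-founded relations [22], as has been done for infinite-state games [9,14]. Our contribution there is the resulting guarantee for PTG and its comparison with every closed abstraction. Lemma 4 adapts the monoid method for S-adic words [5] and the automata for Ostrowski addition [3,16].

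**Outline.** Sec. 2 fixes the model. Sec. 3 presents the general algorithm and proves its guarantees. Sec. 4 treats two-clock games, and Sec. 5 proves the undecidability results. Sec. 6 concludes.

## 2 Preliminaries

Let $X$ and $P$ be finite sets of clocks and parameters. A *term* is an affine function of the parameters with rational coefficients. A *constraint* is a conjunction of comparisons $x\sim\gamma$, $x-y\sim\gamma$ and $\gamma\sim0$, where $x,y\in X$, $\gamma$ is a term, and ${\sim}\in\{<,\le,=,\ge,>\}$.

**Definition 1 (PTG).** A PTG has a finite set $L$ of locations, an initial location $\ell_0$, a set of target locations, and an invariant constraint for each location. It has finitely many transitions, each controllable or uncontrollable. A transition has a source, a guard constraint, a set of clocks to reset, and a destination.

### 2.1 Semantics of Parametric Timed Games

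A *state* is a triple $(\ell,v,p)\in L\times\mathbb R_{\ge0}^X\times\mathbb Q_{\ge0}^P$ satisfying the invariant of $\ell$. We write $\mathbb S$ for the set of states and $\mathit{Tgt}$ for the states at target locations. A delay $\delta\ge0$ leads from $s$ to $s+\delta$, provided this is a state. A transition is *enabled* if its guard holds and its result is a state.

Let $\mathit{Ctrl}(S)$ be the set of states with a controllable transition into $S$. Let $\mathit{Unc}(S)$ be the set of states with an uncontrollable transition to a state outside $S$. Put

$$\mathit{SafePred}(S,S')=\{s\mid\exists\delta\ge0:\ s+\delta\in S\ \wedge\ \forall\delta'\in[0,\delta]:s+\delta'\notin S'\},$$

$$F(S)=\mathit{Tgt}\cup\mathit{SafePred}(S\cup\mathit{Ctrl}(S),\mathit{Unc}(S)).$$

The set $W$ of winning states is the least set with $F(W)\subseteq W$ [10, Lem. 3]. The environment thus has priority at ties and is never obliged to move. We write

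$$W_k=F^k(\emptyset),\qquad \mathrm{init}(S)=\{p\mid(\ell_0,\vec0,p)\in S\},\qquad\Omega=\mathrm{init}(W).$$

A set or relation is *polyhedral* if, for each choice of locations, it is a Boolean combination of rational linear inequalities. We use three standard facts.

- **(F1)** $F$ is monotone. Whether $s\in F(S)$ depends only on the states reached from $s$ by a delay and at most one transition.
- **(F2)** By quantifier elimination, $F$ and $\mathrm{init}$ are computable on polyhedral sets, and inclusion is decidable. Restricting parameters to rationals is harmless, since a non-empty polyhedral set has a rational point.
- **(F3)** For fixed $p$, $F$ preserves unions of clock regions [1], refined by the diagonal constraints. There are finitely many regions. Hence $W=\bigcup_kW_k$, and the part of $W$ with valuation $p$ is polyhedral.

### 2.2 Zone graphs and the on-the-fly algorithm

A *Parametric Zone Graph* (PZG) has polyhedral sets of states as nodes, each at a single location. It has an initial node $\eta_I$ and edges $\eta\Rightarrow^t\eta'$ labelled by transitions. In the *canonical* PZG, $\eta_I$ consists of the delay successors of the initial states. The $t$-successor of a node is obtained by taking $t$ and then any delay.

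An abstraction in [11] assigns to each canonical node $\xi$ a representative $\rho(\xi)\supseteq\xi$. This is the *coverage* requirement. The *reduced* PZG has an edge $\rho(\xi)\Rightarrow^t\rho(\xi')$ for each canonical edge $\xi\Rightarrow^t\xi'$.

OTF explores a PZG and keeps a set $\mathit{Win}[\eta]$ at each node. This set starts empty and becomes $\eta$ when a target node is explored. An *update* adds to $\mathit{Win}[\eta]$ the set

$$\eta\cap\mathit{SafePred}\Big(\mathit{Win}[\eta]\cup\bigcup_{\eta\Rightarrow^t_c\eta'}\mathit{Pred}(t,\mathit{Win}[\eta']),\ \bigcup_{\eta\Rightarrow^t_u\eta'}\mathit{Pred}(t,\eta'\setminus\mathit{Win}[\eta'])\Big).\tag{1}$$

Here $\mathit{Pred}(t,S)$ is the set of states from which $t$ leads into $S$, and the subscripts distinguish controllable from uncontrollable edges. OTF terminates when all reachable nodes are explored and no update changes anything. It returns $\mathrm{init}(\mathit{Win}[\eta_I])$.

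## 3 Abstraction-independent termination

### 3.1 General framework

We begin with two examples. The first shows that coverage does not make update (1) correct.

*Example 1.* All invariants are true and there are no resets. Two controllable transitions lead from $\ell_0$ to $\ell_1$, with guards $p\le1$ and $p>1$. An unguarded uncontrollable transition leads from $\ell_1$ to $\ell_2$. Unguarded controllable transitions lead from $\ell_1$ and from $\ell_2$ to the target. Every valuation is winning.

Each location other than $\ell_0$ has the canonical zones $p\le1$ and $p>1$. Represent both by $\top$ at $\ell_1$, represent $p\le1$ by $p\le2$ at $\ell_2$, and change nothing else. The only successor of $(\ell_2,p\le2)$ is the target node with zone $p\le1$, so its states with $1<p\le2$ are never marked winning. At $\ell_1$, these valuations stay in the second argument of (1) forever. OTF terminates with the wrong answer $\mathbb Q_{\ge0}\setminus(1,2]$.

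The proof of [11, Lem. 1] checks one abstract successor per uncontrollable transition, whereas (1) ranges over all of them. The example concerns the definitions of [11], and we draw no conclusion about the implementation.

**Definition 2 (closed PZG).** Let $\eta^\circ$ be the set of states of $\eta$ all of whose delay successors lie in $\eta$. A PZG is *closed* if the initial states lie in $\eta_I^\circ$ and, whenever a transition $t$ leads from $s\in\eta$ to $s'$:

1. some $t$-successor of $\eta$ contains $s'$, and
2. $s'\in\eta'^\circ$ for every $t$-successor $\eta'$ of $\eta$ that contains $s'$.

The canonical PZG is closed. So is any graph built by enlarging the initial zone and giving each node, for each $t$, a single $t$-successor that contains the exact successor of that node. Closed abstractions can still destroy termination.

*Example 2.* All transitions are controllable and all invariants are true. A transition with guard $g$ leads from $\ell_0$ to $\ell_1$ and resets $x$ and $y$. At $\ell_1$, a loop with guard $x=1\wedge y\le p$ resets $x$, and a transition with guard $x=1\wedge y\ge p$ leads to the target. From $(\ell_1,\vec0,p)$ the controller wins, but needs at least $p$ transitions.

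For $g=(p\le1)$, the non-empty canonical zones form a finite acyclic graph, so OTF terminates. With the location-based abstraction, which replaces every zone by the invariant, OTF diverges by Lem. 3 below. For $g=\top$, the same lemma shows that it diverges on every closed PZG.

Our algorithm uses an abstraction only through the set of states that it has explored.

**Definition 3 (exploration).** An *exploration* is an effectively given sequence $(U_n)_{n\ge1}$ of polyhedral sets of states. It is *covering* if each canonical node is contained in $U_n$ for all large $n$.

Explore any reduced PZG fairly, and let $U_n$ be the union of the first $n$ nodes explored. This exploration is covering, because every $\rho(\xi)$ is reachable. It remains covering if zones are merged or enlarged along the way.

**Definition 4 (certificate).** A *ranking* consists of a polyhedral set $Z\subseteq\mathbb S$ and a polyhedral transitive relation $\prec$ on $Z$ such that:

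1. related states have the same parameter valuation;
2. there is no infinite descending chain;
3. $s\in F(\{s'\in Z\mid s'\prec s\})$ for every $s\in Z$.

We then call $Z$ *ranked*. A *barrier* is a polyhedral set $O$ with $F(O)\subseteq O$. A PTG is *certifiable* if $\mathrm{init}(Z)=\mathrm{init}(O)$ for some ranked set $Z$ and some barrier $O$.

**Lemma 1 (Rankings).**

1. Every ranked set is contained in $W$, and every barrier contains $W$.
2. If $Z,Z'$ are ranked and $U$ is polyhedral, then $Z\cup Z'$ and $Z\cup(F(Z)\cap U)$ are ranked. In particular, every $W_k$ is ranked.
3. It is decidable whether a polyhedral pair $(Z,\prec)$ is a ranking.

*Proof.* (1) The first claim follows by well-founded induction from $F(W)\subseteq W$. The second holds because $W$ is the least such set.

(2) Keep the order on $Z$, and put each state of $Z$ below all new states with the same valuation. For $Z\cup Z'$, also keep the order of $Z'$ on $Z'\setminus Z$. Condition 3 follows from (F1). The claim on $W_k$ follows by starting from the ranked set $\emptyset$.

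(3) All conditions except the second are sentences of linear real arithmetic. For transitive $\prec$, an infinite descending chain exists iff $s\prec s$ for some $s$, or there are pairwise distinct $s_0,s_1,\dots$ with $s_j\prec s_i$ for all $i<j$. We use the elimination of Ramsey quantifiers [4]: for a formula $\varphi(u,u',p)$ of linear real arithmetic, the set of $p$ that admit pairwise distinct vectors $u_0,u_1,\dots$ with $\varphi(u_i,u_j,p)$ for all $i<j$ is effectively definable in linear real arithmetic. Coding locations by numbers, we compute this set and test it for emptiness. ∎

### 3.2 Synthesis algorithm

An *$n$-cell* is a maximal set of states at one location on which every affine form in $X\cup P$ with integer coefficients in $[-n,n]$ has constant sign. The $n$-cells form a finite partition of $\mathbb S$. Every polyhedral set is a union of $n$-cells for all large $n$. Fix an effective enumeration $(Z_n,\prec_n)$ of all polyhedral pairs.

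> **Algorithm 1.** Input: a PTG and an exploration $(U_n)$. Put $I_0=\emptyset$. For $n=1,2,\dots$:
>
> 1. *Update.* $I_n\gets I_{n-1}\cup(F(I_{n-1})\cap U_n)$.
> 2. *Accelerate.* If $(Z_n,\prec_n)$ is a ranking, $I_n\gets I_n\cup Z_n$.
> 3. *Bound.* Let $O_n$ be the least barrier that is a union of $n$-cells.
> 4. *Report* $\mathrm{init}(I_n)$ and $\mathrm{init}(O_n)$, and stop if they are equal.

To compute $O_n$, start from $O=\emptyset$ and add all $n$-cells that meet $F(O)$ until nothing changes. By monotonicity, each intermediate set lies in every barrier made of $n$-cells.

**Role of the abstraction.** Step 1 is the backward propagation of OTF, with one winning set shared by all nodes. The sharing repairs Ex. 1. The abstraction directs this propagation, while the exhaustive Steps 2 and 3 ensure that a poor choice cannot prevent termination.

### 3.3 Correctness and termination

**Lemma 2 (Zone correspondence).** Let $(U_n)$ be covering, and ignore the stopping test. With or without Step 2, every canonical node $\xi$ satisfies $\bigcup_nI_n\cap\xi=W\cap\xi$.

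*Proof.* **Soundness.** By Lem. 1, each $I_n$ is ranked, so $I_n\subseteq W$.

**Completeness.** We show by induction on $k$ that, for every $\xi$, we have $W_k\cap\xi\subseteq I_n$ for all large $n$. This is trivial for $k=0$. Choose $n$ such that $\xi\subseteq U_{n+1}$ and the inclusion for $k$ holds at $\xi$ and at its finitely many successors. By (F1),

$$W_{k+1}\cap\xi\subseteq F(I_n)\cap\xi\subseteq I_{n+1}.$$

We conclude by (F3). ∎

The next lemma extracts a certificate from a terminating run of OTF.

**Lemma 3 (Terminating runs).** Suppose that OTF terminates after $k$ steps on a closed PZG. Let $H$ be the union of the sets $\eta^\circ$ over the explored nodes. Then $H$ contains all reachable states, $W\cap H\subseteq W_k$, and the game is certifiable.

*Proof.* The set $H$ is polyhedral. By Def. 2, it contains the initial states and is closed under delays and transitions.

**Soundness.** We claim that after $i$ steps, $\mathit{Win}[\eta]\cap\eta^\circ\subseteq W_i$ for all $\eta$. Exploring a target node preserves this. Suppose that step $i+1$ is an update that adds $s\in\eta^\circ$, using a delay $\delta$.

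Then $s+\delta\in\eta^\circ$. Either $s+\delta\in\mathit{Win}[\eta]$, or it has a controllable successor in some $\mathit{Win}[\eta']$, and this successor lies in $\eta'^\circ$ by closedness. Hence $s+\delta\in W_i\cup\mathit{Ctrl}(W_i)$.

Now let an uncontrollable $t$ lead from $s+\delta'$ to $s'$, with $\delta'\le\delta$. Then $s'\in\eta'^\circ$ for some $t$-successor $\eta'$. Since $s+\delta'$ avoids the second argument of (1), we have $s'\in\mathit{Win}[\eta']$, so $s'\in W_i$. Therefore $s\in W_{i+1}$.

**Completeness.** We claim that at termination, $W_j\cap\eta^\circ\subseteq\mathit{Win}[\eta]$ for all explored $\eta$ and all $j$. We use induction on $j$. Target nodes are immediate. Otherwise, let $s\in W_{j+1}\cap\eta^\circ$, with witnessing delay $\delta$.

By the induction hypothesis and closedness, $s+\delta$ lies in the first argument of (1). Every uncontrollable $t$-successor $s'$ of $s+\delta'$, for $\delta'\le\delta$, lies in $W_j$. If a $t$-successor $\eta'$ of $\eta$ contains $s'$, then $s'\in\eta'^\circ$, so $s'\in\mathit{Win}[\eta']$. The delay thus avoids the second argument of (1). Since no update changes anything, $s\in\mathit{Win}[\eta]$.

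The two claims give $W\cap H\subseteq W_k$. The set $O=W_k\cup(\mathbb S\setminus H)$ therefore agrees with $W$ on $H$. By (F1),

$$F(O)\cap H=F(W)\cap H=W\cap H\subseteq O.$$

So $O$ is a barrier, $W_k$ is ranked, and $\mathrm{init}(W_k)=\mathrm{init}(O)$. ∎

**Theorem 1 (Abstraction-independent termination).** For every PTG and every exploration, Algorithm 1 has the following properties.

1. In every round, $\mathrm{init}(I_n)\subseteq\Omega\subseteq\mathrm{init}(O_n)$. Each valuation lies in $\mathrm{init}(O_n)\setminus\mathrm{init}(I_n)$ in only finitely many rounds. For covering explorations, this holds even without Step 2.
2. The algorithm terminates if and only if the game is certifiable. Hence it terminates either for all explorations or for none.
3. It terminates whenever OTF terminates on some closed PZG of the game, under some schedule. The converse fails.

*Proof.* (1) The inclusions follow from Lem. 1. For the remaining claims we may assume that the run is infinite.

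Let $p\in\Omega$. Then $p\in\mathrm{init}(W_k)$ for some $k$, and Step 2 eventually adds $W_k$. For a covering exploration, Lem. 2 gives $p\in\mathrm{init}(I_n)$ for large $n$ without Step 2.

Let $p\notin\Omega$. Let $O$ consist of the winning states with valuation $p$ and all states with any other valuation. By (F1) and (F3), $O$ is a barrier. It is a union of $n$-cells for large $n$, and then $O_n\subseteq O$. So $p\notin\mathrm{init}(O_n)$.

(2) If the algorithm stops in round $n$, then $I_n$ and $O_n$ certify the game. Conversely, let $Z$ and $O$ certify it. In an infinite run, all large $n$ would satisfy

$$Z\subseteq I_n\subseteq W\subseteq O_n\subseteq O,$$

so the stopping test would succeed.

(3) The first claim follows from Lem. 3 and (2). For the second, take Ex. 2 with $g=\top$. Let $Z$ consist of all states except those at $\ell_1$ with $x>0$. For each valuation, put target states below $\ell_1$-states, and both below $\ell_0$-states. At $\ell_1$, put

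$$(0,y')\prec(0,y)\iff y\le p\ \wedge\ y'\ge y+1.$$

This relation is transitive and has no infinite descending chain. From $(0,y)$, the controller waits one time unit and then reaches the target or $(0,y+1)\prec(0,y)$. So $Z$ is ranked, and together with the barrier $\mathbb S$ it certifies the game. ∎

*Remark 1.* No correct algorithm satisfies (3) with "reduced" in place of "closed". Consider a PTA whose target is unreachable for all valuations. Representing each non-empty zone by the invariant gives a finite reduced PZG without target states, on which OTF terminates. Matching these runs would semi-decide PTA emptiness. This is impossible, since non-emptiness is semi-decidable and the problem is undecidable [2].

## 4 Exact synthesis for two-clock games

From now on $X=\{x,y\}$ and there is one parameter $p$. Even here, polyhedra may be unable to express the answer.

*Example 3.* Take two non-target locations and only controllable transitions. Each location has a loop that resets $x$ at $x=1$. A transition at $y=p$ resets $y$ and switches location. The target can be entered from the initial location when $x=1\wedge y=p$. A value $p>0$ is winning iff an odd multiple of $p$ is an integer, that is, iff its reduced denominator is odd. Both $\Omega$ and its complement are dense, so every polyhedral subset of $\Omega$ is finite.

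**Definition 5 (race, resonance).** A PTG is *race-free* if there are no state $s$ and $\delta>0$ such that a controllable and an uncontrollable transition are both enabled at $s+\delta'$ for all $\delta'\in[0,\delta]$.

Let $\Gamma$ consist of $0$, the terms of the game and their negatives. A *resonance* is a value of $p$ at which two distinct terms of $\Gamma$ coincide.

There are finitely many resonances. In a race-free game, both players may choose delays from intervals, and they may compete at isolated instants.

### 4.1 Automata over continued fractions

Write $p=a/b$ in lowest terms and put $N=a+b$. Run Euclid's algorithm:

$$r_0=N,\qquad r_1=b,\qquad r_{i-1}=q_ir_i+r_{i+1},\qquad r_m=1,\qquad r_{m+1}=0.$$

The *code* of $p$ is $q_1\cdots q_m$, the continued fraction of $1+p$. The codes are the non-empty words of positive integers with $m=1$ or $q_m\ge2$.

A number $\theta\in\mathbb N$ has *digits* $c_1,\dots,c_m$, defined by $\theta^0=\theta$ and $\theta^{i-1}=c_ir_i+\theta^i$ with $0\le\theta^i<r_i$. A tuple $(p,\theta_1,\dots,\theta_k)$ is coded by the word whose $i$-th letter lists $q_i$ and the $i$-th digits of the $\theta_j$.

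We use finite automata whose edges are labelled by Presburger-definable sets of letters (cf. [6]). A relation is *regular* if such an automaton accepts exactly its codes. The usual product and subset constructions give effective closure under Boolean operations. Projection is done on the labels, and emptiness is decidable.

**Lemma 4 (Regular relations).** The following relations are effectively regular. So is every relation first-order definable from them, with quantifiers over $\mathbb N$.

1. $\theta=b$, $\theta=N$, and $\theta_1+\theta_2=\theta_3$.
2. For each monadic second-order (MSO) formula $\varphi(Y_1,\dots,Y_k)$: the cycle $(\{0,\dots,N-1\},\,z\mapsto z+b\bmod N)$ satisfies $\varphi$ when $Y_j=\{z\mid z<\theta_j\}$.

*Proof.* **Valid codes.** A sequence $c_1,\dots,c_m$ is a digit sequence iff $\sum_{j\ge i}c_jr_j<r_{i-1}$ for all $i\ge2$. By downward induction, this says that for $i\ge2$ we have $c_i\le q_i$, with equality only if $i<m$ and $c_{i+1}=0$. This condition is regular, which gives closure under first-order definitions.

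**Constants.** The digits of $b$ are $1,0,\dots,0$. Those of $N$ are $q_1,1,0,\dots,0$, or just $q_1$ if $m=1$.

**Addition.** Let $s_i=c_{1,i}+c_{2,i}-c_{3,i}$. Define $u_{-1}=u_0=0$ and $u_i=q_iu_{i-1}+u_{i-2}+s_i$. By induction,

$$\sum_{j\le i}s_jr_j=u_ir_i+u_{i-1}r_{i+1}.$$

So $\theta_1+\theta_2=\theta_3$ iff $u_m=0$. In that case the left side equals $\theta_3^i-\theta_1^i-\theta_2^i$, whose absolute value is below $2r_i$. Hence $|u_i|<2+|u_{i-1}|r_{i+1}/r_i$. Applying this twice and using $r_{i-1}\ge2r_{i+1}$ gives $|u_i|<4+|u_{i-2}|/2$. Thus $|u_i|<8$ throughout, and an automaton can store $(u_{i-1},u_i)$.

**MSO properties.** Write $[\cdot]$ for truth values, and label $z$ by the letter $w_0(z)=([z<\theta_1],\dots,[z<\theta_k])$. The cyclic successor is MSO-definable in a word. By the Büchi–Elgot–Trakhtenbrot theorem, we can therefore compute a morphism $h$ to a finite monoid $M$ such that $h(w)$ determines whether $w$, read as a cycle, satisfies $\varphi$.

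Let $R_i$ be the rotation of $\{0,\dots,r_i-1\}$ by $(-1)^ir_{i+1}$. For $z<r_i$, call $\{z+jr_i\mid j\ge0,\ z+jr_i<r_{i-1}\}$ the *column* of $z$. The rotation $R_{i-1}$ traverses this column, upwards for odd $i$ and downwards for even $i$. It then starts the column of $R_i(z)$.

Let $w_i(z)$ concatenate the labels $w_{i-1}$ along the column, in the order of traversal. Reading $w_i$ around $R_i$ gives the same cyclic word for every $i$. So $h(w_m(0))$ decides $\varphi$.

We claim that $h(w_i(z))=f_i([z<r_{i+1}],[z<\theta_1^i],\dots,[z<\theta_k^i])$ for tables $f_i:\{0,1\}^{k+1}\to M$. The table $f_0$ ignores its first argument and applies $h$ to the rest. For $z<r_i$ we have

$$z+jr_i<\theta^{i-1}\iff j<c_i+[z<\theta^i],$$

and the column of $z$ has $q_i+[z<r_{i+1}]$ elements. The claim therefore holds with

$$f_i(e_0,\dots,e_k)=\prod_{0\le j<q_i+e_0}f_{i-1}\big([j=0],[j<c_{1,i}+e_1],\dots,[j<c_{k,i}+e_k]\big),$$

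the product being taken in the order of traversal.

This product has at most $k+2$ blocks of equal factors, with Presburger-definable lengths. Powers in $M$ are ultimately periodic. Hence, for each parity of $i$, the set of letters that take one given table to another is Presburger-definable. The automaton stores $(f_i,i\bmod2)$ and accepts according to $f_m(0,\dots,0)$. ∎

### 4.2 Reduction to one dimension

Fix a race-free game and a compact interval $J$ with rational endpoints that contains no resonance. Rescale time so that all terms have integer coefficients. For $p=a/b\in J$, rescale once more by $3b$. A term $i+jp$ then has the value $3(ib+ja)$, and we identify terms with their values.

On $J$, the original terms are bounded and stay a positive distance apart, and $N/b=1+p$ is bounded. We can thus compute a positive integer $K$, independent of $p\in J$, such that

$$|\gamma|<B:=3KN\qquad\text{and}\qquad|\gamma-\gamma'|\ge3\lceil N/K\rceil\tag{2}$$

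for all $\gamma\in\Gamma$ and all $\gamma'\in\Gamma\setminus\{\gamma\}$.

After a reset, one clock is zero. We describe such a state by the *position* $(\ell,d)$, where $d=x-y$. For a set $A$ of positions, write $A_\ell=\{d\mid(\ell,d)\in A\}$.

Let $F_A$ be $F$ with one change: a resetting transition counts as successful iff it leads into $A$. Let $\Phi(A)$ be the set of positions in the least fixed point of $F_A$. A least fixed point can be computed by nesting over different occurrences of its variable. Hence the least fixed point of $\Phi$ is the set of winning positions.

On positions, the regions are the multiples of 3 in $[3-B,B-3]$, the open intervals between consecutive ones, and the two remaining rays. We call $A$ *regional* if each $A_\ell$ is a union of regions. As in (F3), $\Phi$ preserves regional sets.

The points of $\Gamma\cup(d+\Gamma)$ are the *cuts* of $d$. The open intervals into which they divide $\mathbb R$ are its *pieces*. The *type* of $d$ records all comparisons between cuts. The *bits* of $A$ at $d$ record, for each location $\ell'$:

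- for each cut, whether it lies in $A_{\ell'}$;
- for each piece, whether $A_{\ell'}$ meets it, contains it, contains an initial segment of it, and contains a final segment of it.

Segments in these tests are non-empty.

**Lemma 5 (Finite dependence).** For each location $\ell$ and type $\tau$, we can compute a monotone Boolean function $\beta_{\ell,\tau}$, independent of $p$, with the following property. If $A$ is regional and $d$ has type $\tau$, then $(\ell,d)\in\Phi(A)$ iff $\beta_{\ell,\tau}$ holds of the bits of $A$ at $d$.

*Proof.* Until the first reset, the play stays on the half-line $x-y=d$. We parametrize it by $x$, starting at the cut $\max(d,0)$. On each cut and each piece, the type determines which invariants hold and which transitions are enabled.

Resetting $y$ leads to position $x$, resetting $x$ leads to $d-x$, and resetting both leads to $0$. Since $\Gamma=-\Gamma$, the reflection $x\mapsto d-x$ permutes the cuts and the pieces.

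Let $V$ be the least fixed point of $F_A$. We treat the pieces and cuts of the half-line from last to first.

**Pieces.** Let $\pi$ be a piece with right end $e$. Let $E_\ell$ say that the state at $\ell$ and $e$ lies in $V$; this is false if $e=\infty$. Let $V_\ell\subseteq\pi$ be the part of $V$ at $\ell$.

For an enabled transition $t$, let $Y_t\subseteq\pi$ be the set of instants at which it succeeds. If $t$ leads to $\ell'$ without a reset, then $Y_t=V_{\ell'}$. Otherwise $Y_t$ is a finite union of intervals given by $A$.

If the invariant of $\ell$ fails on $\pi$, then $V_\ell=\emptyset$. If it holds and $\ell$ is a target, then $V_\ell=\pi$. At any other location, at most one player has enabled transitions on $\pi$, by race-freeness. The remaining sets $V_\ell$ are the least solution of the following equations, in which $t$ ranges over the transitions enabled at $\ell$.

- (C) No uncontrollable transition is enabled. Then $V_\ell=\pi$ if $E_\ell$ holds. Otherwise $V_\ell$ is the downward closure of $\bigcup_tY_t$ in $\pi$.
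- (U) Some uncontrollable transition is enabled. Then $V_\ell=\emptyset$ if $E_\ell$ fails. Otherwise $V_\ell$ is the largest, possibly empty, final segment of $\pi$ inside $\bigcap_tY_t$.

Indeed, in (C) the controller can wait freely within $\pi$, and in (U) it must survive until $e$.

The *signature* of a subset of $\pi$ is the triple (some, all, last). It says whether the subset is non-empty, equals $\pi$, and contains a final segment. For resetting $t$, the signature of $Y_t$ consists of bits of $A$. For finite unions of intervals, the closure in (C) and the segment in (U) have the respective signatures

$$\Big(\bigvee_t\mathrm{some}_t,\ \bigvee_t\mathrm{last}_t,\ \bigvee_t\mathrm{last}_t\Big)\qquad\text{and}\qquad\Big(\bigwedge_t\mathrm{last}_t,\ \bigwedge_t\mathrm{all}_t,\ \bigwedge_t\mathrm{last}_t\Big).$$

Iterating the equations from $\emptyset$ creates no new endpoints, so it stabilizes. Thus the signatures of the $V_\ell$ form the least solution of a finite monotone Boolean system, whose inputs are the bits and the $E_\ell$.

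Let $\mathrm{first}_\ell$ say that $V_\ell$ contains an initial segment of $\pi$. It equals "some" in case (C), and "all" in every other case.

**Cuts.** Consider the cut just before $\pi$. A target state there lies in $V$. Any other state there, at location $\ell$, lies in $V$ iff both of the following hold:

- all enabled uncontrollable transitions succeed;
- some enabled controllable transition succeeds, or $\mathrm{first}_\ell$ holds.

Again we take the least solution of a finite monotone Boolean system. Composing these systems along the half-line gives $\beta_{\ell,\tau}$. ∎

We now pass to integers. Let $D=\mathbb Z\cap[-B,B]$, and let $\kappa$ clamp numbers, including $\pm\infty$, to $[-B,B]$. Put $u^\pm=u\pm1$ if $u$ is a multiple of 3, and $u^\pm=u$ otherwise. For a piece $\pi=(u,v)$ of some $d\in D$, define

$$\hat\pi=D\cap[\kappa(u^+),\kappa(v^-)].$$

The points of $\hat\pi$ represent exactly the regions that meet $\pi$, in order. So the bits of a regional set can be read from its restriction to $D$. We use $\kappa(u)$ for a cut $u$, the set $\hat\pi$ for "meets" and "contains", and the endpoints of $\hat\pi$ for initial and final segments.

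With this reading, the functions $\beta_{\ell,\tau}$ define a monotone operator $\hat\Phi$ on all subsets of $L\times D$. Its iterates from $\emptyset$ are the restrictions of those of $\Phi$. Hence

$$p\notin\Omega\iff\exists A\subseteq L\times D:\ \hat\Phi(A)\subseteq A\ \wedge\ (\ell_0,0)\notin A.\tag{3}$$

### 4.3 Sampling abstraction

Condition (3) quantifies over intervals that move with $d$, whereas Lem. 4 only allows comparisons with a fixed number of thresholds. We close this gap by replacing each interval with a bounded sample. This is the step that needs the absence of resonances.

Put $g=\lceil N/K\rceil$. The *marks* are the numbers $\gamma\pm1$ for $\gamma\in\Gamma$, and $\kappa(ig)$ for $|i|\le3K^2$. They include $\pm B$ and all multiples of $g$ in $D$.

**Definition 6 (sample).** A set $\Theta\subseteq D$ is a *sample* of $A\subseteq L\times D$ if the following holds for each mark $\mu$ and each set $Y$ of the form $A_\ell$ or $D\setminus A_\ell$. Whenever they exist, the greatest element of $Y$ that is at most $\mu$ and the least element of $Y$ that is at least $\mu$ belong to $\Theta$.

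**Lemma 6 (Sampling is exact).** Every $A$ has a sample of size at most $k=4|L|(2|\Gamma|+6K^2+1)$. For any sample $\Theta$, replacing $\hat\pi$ by $\hat\pi\cap\Theta$ changes none of the bits "meets" and "contains".

*Proof.* The size bound follows by counting. We next show that every $\hat\pi$ contains a mark.

- If $\pi$ is unbounded, $\hat\pi$ contains $B$ or $-B$.
- If $\pi$ has an endpoint $\gamma\in\Gamma$, then $\hat\pi$ contains $\gamma+1$ or $\gamma-1$.
- Otherwise both endpoints $u,v$ lie in $d+\Gamma$, so $v-u\ge3g$ by (2). Then $[u^+,v^-]$ contains a multiple of $g$, whose image under $\kappa$ is a mark in $\hat\pi$.

Let $\mu\in\hat\pi$ be a mark and let $z\in Y\cap\hat\pi$. The element of $Y$ nearest to $\mu$ on the side of $z$ lies between $\mu$ and $z$. It therefore belongs to $\hat\pi\cap\Theta$. Apply this to $Y=A_\ell$ and to its complement. ∎

**Theorem 2 (Exact synthesis).** Let a race-free PTG have two clocks and one parameter. Let $J$ be a compact interval with rational endpoints that contains no resonance. Then $\Omega\cap J$ is regular, and an automaton for it can be computed. In particular, it is decidable whether some rational value in $J$ is winning, and whether all are.

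*Proof.* By (3) and Lem. 6, a value $p\in J$ is losing iff there are $\theta_1,\dots,\theta_k\in D$ for which the following statement holds.

> $(*)$ There is a set $A\subseteq L\times D$ that has the sample $\{\theta_1,\dots,\theta_k\}$, does not contain $(\ell_0,0)$, and satisfies $\hat\Phi(A)\subseteq A$ when "meets" and "contains" are evaluated on the sample.

Call an integer a *constant* if it is a Presburger-definable function of $a,b,\theta_1,\dots,\theta_k$. Terms, marks and $B$ are constants. For each $\mu$ and $Y$, the sample condition reads

$$\forall d\in Y:\ d\le\mu\ \Rightarrow\ \bigvee_i(\theta_i\in Y\wedge d\le\theta_i\le\mu),$$

together with its mirror image. Each sampled bit is a finite Boolean combination of conditions $\theta_i\in\hat\pi$ and $\theta_i\in A_\ell$. We eliminate $\kappa$ by case distinction. Then $(*)$ is a single MSO formula, independent of $p\in J$, that uses only:

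- comparisons of a variable or a constant with a constant;
- residues modulo 3;
- membership of a constant, of $d+\gamma$, or of $(d+\gamma)^\pm$ in a set variable.

The values $d+\gamma$ and $(d+\gamma)^\pm$ lie in $[-2B,2B]$. Write each integer in this range uniquely as

$$3(jN+r)+\sigma,\qquad 0\le r<N,\quad\sigma\in\{-1,0,1\},\quad|j|\le2K.$$

This places the range in a bounded number of copies, indexed by $(j,\sigma)$, of the cycle of Lem. 4. Each operation above is definable there:

- The maps $u\mapsto u^\pm$ change only $\sigma$, and the residue modulo 3 is $\sigma$.
- Adding $3N$ increments $j$.
- Adding $3b$ is one step on the cycle, with a carry into $j$ iff $r\ge a$.
- Each $\gamma$ is a fixed integer combination of $3N$ and $3b$.
- In each copy, a comparison with a constant is a Boolean combination of conditions $r<\theta$, where each $\theta\in[0,N]$ is a constant.

So $(*)$ is an MSO property of the cycle with finitely many Presburger-definable thresholds. The condition $p\in J$ is linear in $a$ and $b$. We quantify over the natural numbers $\theta_i+B$ and apply Lem. 4. This shows that the losing values in $J$ form an effectively regular set. Hence so does $\Omega\cap J$. ∎

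In Ex. 3 the resonances are $0$ and $1$. So Thm. 2 computes the full winning set on, say, $[2,3]$, where any sound polyhedral output contains only finitely many points.

## 5 Limits of exact synthesis

We store a *register* $d\in[0,3]$ as $(x,y)=(d,0)$. All invariants are true. We use the following gadgets, none of which has a race.

- *Test.* A controllable transition to the target has guard $y=0$ together with the tested comparison.
- *Disjunction.* Two controllable transitions have guard $y=0$.
- *Conjunction.* One controllable and one uncontrollable transition have guard $y=0$. The controller wins iff both successors are winning.
- *Shift by $\gamma$.* The controller resets $x$ at $x=3$ and then resets $y$ at $y=3+\gamma$. The register becomes $d+\gamma$, provided this is non-negative.
- *Some $d'\in(d,d+p)$.* A controllable transition with guard $0<y<p$ resets $y$.
- *All $d'\in(d,d+p)$.* The same transition is made uncontrollable, and the controller can enter the target at $y=p$.

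### 5.1 Near a resonance

**Lemma 7.** From a two-counter machine we can construct race-free games $G^+$ and $G^-$, with two clocks and one parameter, whose winning sets are complementary. The winning set of $G^+$ is empty if the machine does not halt. Otherwise it contains arbitrarily small positive values.

*Proof.* **Recursive predicates.** We define predicates of $d$ by recursion, using tests, Boolean connectives and two further operators. The formula $\varphi[\gamma]$ evaluates $\varphi$ at $d+\gamma$. The formula $\Diamond\varphi$ evaluates $\varphi$ throughout $(d,d+p)$ and holds if $\varphi$ holds somewhere. Connectives are evaluated from left to right, stopping once the value is known.

Create a location for each subformula and each claimed truth value. A claim "true" uses the corresponding gadget, a claim "false" uses the dual gadget, and negation switches the claim. Suppose that an evaluation has bounded depth and keeps its arguments in $[0,3]$. By induction on the depth, the controller then wins exactly from the correct claim. An unevaluated second operand is irrelevant, because the first operand already decides both gadgets.

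**The definitions.** Count the increments and the decrements of each counter separately. This gives a machine with four counters, initially zero, whose instructions increment a counter or compare two counters for equality. Let $q_0$ be its first instruction, and let the halting instruction $q_h$ be its own successor. Define

$$\begin{aligned}
\mathit{Hit}&=(d=0)\vee(d\ge p\wedge\mathit{Hit}[-p]),\\
\mathit{Tick}&=\text{if }d\ge p\text{ then }\mathit{Tick}[-p]\text{ else }\mathit{Hit}[1]\vee\big(\Diamond(d<p\wedge\mathit{Hit}[1])\wedge\mathit{Tick}[1]\big),\\
C_i&=\text{if }d<2p\text{ then }0<d<p\text{ else }\big(C_i\wedge(\neg\Diamond\mathit{Inc}_i\vee\Diamond(C_i\wedge\mathit{Tick}))\big)[-2p],\\
Q_q&=\text{if }d<3p\text{ then }(d=p\wedge q=q_0)\text{ else }\textstyle\bigvee_{q'}\big(Q_{q'}[-2p]\wedge T_{q'q}[-3p]\big),\\
\mathit{Halt}&=d<1\wedge\big((Q_{q_h}[p]\wedge\textstyle\bigwedge_i\Diamond C_i)\vee\mathit{Halt}[2p]\big).
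\end{aligned}$$

Here $\mathit{Inc}_i$ is the disjunction of the $Q_q$ for which $q$ increments counter $i$. The formula $T_{q'q}$ is the condition under which $q$ follows $q'$, with "counters $i$ and $i'$ differ" written as $\Diamond\neg(C_i\leftrightarrow C_{i'})$. The games $G^+$ and $G^-$ start by claiming that $(0<p<\frac12)\wedge\mathit{Halt}$ is true and false, respectively, at $d=0$.

**Ticks.** Let $0<p<\frac12$ and $r=1\bmod p$. The predicate $\mathit{Hit}$ holds at the multiples of $p$, and $\mathit{Tick}$ is $p$-periodic.

Suppose $r>0$ and $0\le d<p$. Then $\mathit{Hit}[1]$ holds iff $d=p-r$, and the diamond in $\mathit{Tick}$ holds iff $d<p-r$. Only in the latter case is $\mathit{Tick}[1]$ called, and the call raises the residue modulo $p$ to $d+r$. So the ticks in $(0,p)$ are the positive numbers $\mu_c=p-cr$ with $c\ge1$. If $r=0$, the diamond is false and $(0,p)$ has no ticks.

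Let $n$ be the number of ticks in $(0,p)$. Put $\mu_0=p$, and put $\mu_c=0$ for $c>n$.

Calls among the $C_i$ and $Q_q$ lower the argument by at least $p$, and $\mathit{Halt}$ recurses only while $d<1$. So the whole evaluation has bounded depth, and its arguments stay in $[0,2)$.

**The simulation.** Let $q(j)$ and $c_i(j)$ describe the machine after $j$ steps, when comparisons treat all values above $n$ as equal. We claim:

- on $[2jp,(2j+2)p)$, the predicate $C_i$ holds exactly on $(2jp,\,2jp+\mu_{c_i(j)})$;
- $Q_q$ holds only at odd multiples of $p$, and it holds at $(2j+1)p$ iff $q=q(j)$.

We use induction on $j$, the case $j=0$ being immediate. Let $c=c_i(j)$ and $0<s<\mu_c$. The window of $\Diamond$ at $2jp+s$ contains $(2j+1)p$ and ends before $(2j+2)p$. So $\Diamond\mathit{Inc}_i$ holds there iff $q(j)$ increments counter $i$. Also, $\Diamond(C_i\wedge\mathit{Tick})$ holds iff $(s,\mu_c)$ contains a tick, that is, iff $s<\mu_{c+1}$. This proves the first claim for $j+1$. For the second, $Q_q$ at $(2j+3)p$ reads the instruction at $(2j+1)p$ and compares the counters on $(2jp,(2j+1)p)$, as required.

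Thus $\mathit{Halt}$ holds at $0$ iff there is $j$ with $2jp<1$, $q(j)=q_h$ and $c_i(j)\le n$ for all $i$. Counters never decrease, so such a run is a true halting run.

Conversely, suppose that the machine halts in $t$ steps. Take $p=a/(ma+1)$ with $a\ge t+2$ and $m>2t+2$. Then $r=p/a$, $n=a-1\ge t$ and $2tp<1$. So $p$ is winning in $G^+$, and it tends to $0$ as $m$ grows. ∎

### 5.2 Games with races

We use the undecidability of emptiness for unary conjunctive grammars [18], in the following form. Consider a system $S_i=\varphi_i(S_1,\dots,S_k)$ over subsets of $\mathbb N$, built from union, intersection, elementwise addition and the constants $\{0\}$ and $\{1\}$. It is undecidable whether $S_1$ is empty in the least solution.

**Lemma 8.** From such a system we can construct a PTG with two clocks and one parameter, whose terms come from a fixed finite set. Its winning set is empty if $S_1=\emptyset$, and dense in $(0,1)$ otherwise.

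*Proof.* The game first checks that $0<p<1$. We build gadgets for monotone operations on sets of registers in $[0,1)$. Infinite plays are losing, so connecting the gadgets according to a system of equations makes the winning registers its least solution. Union, intersection and the constants $\{0\}$ and $\{p\}$ are already available.

**Addition modulo 1.** From $(d,0)$, the controller waits until $0<y\le1$ and moves without a reset to a location with a race. There, two transitions have guard $y\le1$. If they are taken at $y=\delta$, they act as follows.

- The controllable one resets $y$. The register $d+\delta$ is then reduced modulo 1, by a test and a shift, and checked against a set $A$.
- The uncontrollable one resets $x$. The controller then resets $y$ at $y=1$, and the register $1-\delta$ is checked against a set $A'$.

The controller wins iff both checks succeed for some $\delta\in(0,1]$. For sufficiency, it enters the race at that instant and moves at once. For necessity, consider the instant at which it moves. The gadget thus computes $A\oplus A'=(A+A')\bmod1$.

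**Order.** Let $\mathit{Mid}(A)$ be the set of $d$ such that $A$ meets both $(0,d)$ and $(d,1)$. The controller picks a register in $(d,1)$ by resetting $y$ under the guard $y>0\wedge x<1$. It picks one in $(0,d)$ by resetting $x$ at $x=1$ and then resetting $y$ under the guard $x>0\wedge y<1$. A conjunction of these two gadgets computes $\mathit{Mid}$.

**Preventing wrap-around.** Let $p=a/b$ in lowest terms, and write $\langle n\rangle=np\bmod1$. Add the equations

$$\mathit{Lat}=\{0\}\cup(\mathit{Lat}\oplus\{p\}),\qquad\mathit{Seg}=\{0\}\cup\big((\mathit{Seg}\oplus\{p\})\cap\mathit{Mid}(\mathit{Lat})\big).$$

The set $\mathit{Lat}$ consists of the multiples of $1/b$ in $[0,1)$. Among these, $\mathit{Mid}(\mathit{Lat})$ omits exactly $0$, $1/b$ and $1-1/b$. Hence $\mathit{Seg}=\{\langle n\rangle\mid n<t\}$, where $t$ is the least positive integer with $ta\equiv\pm1\pmod b$. By symmetry, $t\le b/2$.

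In the given system, replace $+$ by $\oplus$ and $\{1\}$ by $\{p\}$, and intersect each of these with $\mathit{Seg}$. The map $\langle\cdot\rangle$ is injective on $\{0,\dots,b-1\}$. This range contains $1$ and every sum of two numbers below $t$. Moreover, the part of a sumset below $t$ depends only on the parts of the summands below $t$. So the new least solution has first component $\{\langle n\rangle\mid n\in S_1,\ n<t\}$.

Initially, the controller chooses a register in $[0,1)$, which is checked against this component. It wins iff $S_1$ has an element below $t$.

It remains to show that $t$ is unbounded on every non-degenerate subinterval of $(0,1)$. Let $p$ tend to an irrational point $\omega$ of the subinterval, so that $b\to\infty$. The number $tp$ lies within $1/b$ of an integer. If $t$ were constant along a subsequence, $t\omega$ would be an integer, which is impossible. ∎

### 5.3 Consequences

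**Theorem 3 (Undecidability).** For PTG with two clocks and one parameter, emptiness of $\Omega\cap J$ is undecidable in each of the following cases.

1. The game is race-free and $J=[0,\varepsilon]$, for any fixed $\varepsilon>0$.
2. Races are allowed and $J$ is any fixed non-degenerate subinterval of $(0,1)$.

Neither race-freeness nor the absence of resonances can be dropped from Thm. 2.

*Proof.* The two cases follow from Lems. 7 and 8. In Lem. 8, the terms come from a fixed finite set. So there is a single non-degenerate compact interval that avoids the resonances of all the games constructed there. ∎

A game is certifiable iff it has both a ranked set and a barrier whose initial valuations are exactly $\Omega$. Neither half suffices, for any algorithm.

**Corollary 1.** Consider any algorithm that returns a polyhedral description of $\Omega$ whenever it terminates. It diverges on some game that has a ranked set $Z$ with $\mathrm{init}(Z)=\Omega$. It also diverges on some game that has a barrier $O$ with $\mathrm{init}(O)=\Omega$. Both games can be taken race-free, with two clocks and one parameter.

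*Proof.* In Lem. 7, the machine fails to halt iff $G^+$ has $\Omega=\emptyset$, and iff $G^-$ has $\Omega=\mathbb Q_{\ge0}$. In that case $Z=\emptyset$ is a suitable ranked set for $G^+$, and $O=\mathbb S$ is a suitable barrier for $G^-$. Termination on all games of either kind would therefore semi-decide non-halting. ∎

## 6 Conclusion

We repaired the limit guarantee of [11] and strengthened it to two-sided convergence, with a termination criterion that depends only on the game. The resulting algorithm terminates on strictly more games than OTF does with all closed abstractions together. For race-free games with two clocks and one parameter, we computed the limit exactly on compact intervals without resonances, even where it is not polyhedral. Admitting races or resonances makes emptiness undecidable.

Three questions remain. First, the exhaustive steps of Algorithm 1 could be guided by the zones already explored, and such a variant should be evaluated experimentally. Second, we have not determined the complexity of the problems in Thm. 2. Finally, we do not know whether that theorem extends to parity objectives.
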